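# A Sharp Condition-Number Threshold for Efficient Robust Tensor Completion via $*_L$-SVD, Assuming Random CSPs Are Hard to Refute

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhou and Zhao proved that a convex program completes a bounded low-tubal-rank tensor from noisy and corrupted entries at a nearly minimax rate, provided that the transform defining the $*_L$-SVD is orthogonal. This paper determines how far orthogonality can be relaxed. Consider $d\times d\times d_3$ tensors of tubal rank $r$ under a known transform of condition number $\kappa$, with a fraction $\gamma$ of bounded outliers. Statistically, $\kappa$ is irrelevant. Computationally, the threshold is $\kappa\asymp\sqrt{d/(\gamma r)}$. Below it, a recentered nuclear norm estimator has small error. Above it, no polynomial-time estimator has small error for all transforms, assuming the Barak–Kindler–Steurer hypothesis on random constraint satisfaction problems (CSPs). The two bounds match up to constants when the sampling ratio is fixed, the noise level is at most the entry bound, and $\gamma$ lies between $r/d$ and a small constant. The lower bound is proved for $r\ge3$, $d$ a power of two, and $d_3\to\infty$.

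**Keywords:** robust tensor completion; tensor SVD; condition number; computational lower bound

## 1. Introduction

Multi-way sensor data often contain missing entries, noise and gross errors, including entire dead bands. The $*_L$-SVD [2] models such data by asking that the frontal slices have low rank after an invertible transform is applied to every tube. A wider choice of transforms lets more data fit the model.

Most recovery theory allows only orthogonal or unitary transforms, up to scale. This is so for exact completion [3], for completion with outliers [4], and for the work of Wang, Zhou and Zhao [1], which treats missing entries, outliers and noise together. Ge et al. [5] allow general transforms in noiseless completion, at a sampling rate that grows with the squared condition number $\kappa^2$. These results leave open what conditioning must cost.

We answer this question in the observation model of [1], for square frontal slices. An exhaustive estimator pays nothing for $\kappa$. The nuclear norm estimator pays at most $\kappa^2$. A recentered version pays at most $\kappa$ when there are no outliers. Our main result is that, under a random CSP hypothesis, outliers force every polynomial-time estimator back to the quadratic cost on sufficiently long tensors. At a fixed sampling ratio and for small $\gamma\ge r/d$, the lower bound matches the recentered estimator in $d$, $r$ and $\gamma$ simultaneously.

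Section 2 gives preliminaries. Sections 3 and 4 describe the model and the estimators. Section 5 states the results, Section 6 compares them with earlier work, and Section 7 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notations

Tensors lie in $\mathbb R^{d\times d\times d_3}$, and $D=d^2d_3$. The $k$-th frontal slice of $\mathcal T$ is $\mathcal T^{(k)}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $\|\mathcal T\|_*$ for the sum of the nuclear norms of the slices. The letter $C$ denotes absolute constants that may change between lines.

### 2.2. Tubal Rank under an Invertible Transform

For an invertible $\mathbf L\in\mathbb R^{d_3\times d_3}$, put $\mathbf L\mathcal T:=\mathcal T\times_3\mathbf L$ and $\kappa:=\|\mathbf L\|\|\mathbf L^{-1}\|$. The $*_L$-tubal rank is
$$r_{\rm tb}(\mathcal T)=\max_k\operatorname{rank}(\mathbf L\mathcal T)^{(k)},$$
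and the $*_L$-nuclear norm is $\|\mathbf L\mathcal T\|_*$.

### 2.3. Random Constraint Satisfaction

A distribution on $\{\pm1\}^K$ is *pairwise uniform* if every pair of coordinates is uniform on $\{\pm1\}^2$. For $P\subseteq\{\pm1\}^K$, a *constraint* on $\phi\in\{\pm1\}^n$ consists of indices $i_1,\dots,i_K$ and signs $b_1,\dots,b_K$. It is satisfied if $(b_j\phi_{i_j})_j\in P$. A random instance has independent, uniformly random constraints.

**Hypothesis 1.** *Let $P$ contain the support of a pairwise uniform distribution, and let $\varepsilon>0$. For every sufficiently large integer $h$, no randomized polynomial-time algorithm does both of the following on instances with $n$ variables and $hn$ constraints, for all large $n$:*

- *accept, with probability at least $3/4$, every instance in which some assignment satisfies a $1-\varepsilon$ fraction of the constraints;*
- *reject a random instance with probability at least $3/4$.*

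This is the pairwise uniform case of the hypothesis of Barak, Kindler and Steurer [6], stated for randomized algorithms. It is unproved. As evidence for it, sum-of-squares refutations of these instances need degree $\Omega(n)$ [7].

## 3. Robust Tensor Completion

### 3.1. The Observation Model

As in [1], we are given $\mathbf L$ and pairs $(\mathcal X_i,y_i)$, where $\mathcal X_i$ is a standard basis tensor and
$$y_i=\langle\mathcal T^*+\mathcal S^*,\mathcal X_i\rangle+\xi_i,\qquad i\in[N].$$
The $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design. Let $\Theta$ be the support of $\mathcal S^*$, and let $s=|\Theta|$.

**Assumption 1.** *Each position in $\Theta$ is observed once. The other $N-s$ positions, called clean, are drawn independently and uniformly from the complement of $\Theta$.*

This is the case singled out in Equation (27) of [1]. Throughout, $p=N/D\le1$ is the sampling ratio and $0\le\gamma\le1/2$. The risk of an estimator is
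$$\mathcal R(\hat{\mathcal T})=\sup\frac{\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_F^2}{D},$$
where the supremum is over pairs with
$$r_{\rm tb}(\mathcal T^*)\le r,\qquad \|\mathcal T^*\|_\infty\le a,\qquad\|\mathcal S^*\|_\infty\le a,\qquad s\le\gamma N.\tag{1}$$
The loss in [1] also counts the error in $\mathcal S^*$. Estimating $\mathcal S^*$ by zero adds at most $a^2\gamma$, so our results apply to that loss too. Put $\nu^2=a^2+\sigma^2$.

### 3.2. The Estimators

Let $\hat{\mathcal T}_{\rm ls}$ be the least squares estimator over $\{r_{\rm tb}(\mathcal T)\le r,\ \|\mathcal T\|_\infty\le a\}$. For a center $\mathcal W$, define the convex estimator
$$\hat{\mathcal T}_{\mathcal W}\in\operatorname*{argmin}_{\|\mathcal T\|_\infty\le a}\ \sum_{i=1}^N\big(y_i-\langle\mathcal T,\mathcal X_i\rangle\big)^2+\lambda\|\mathbf L\mathcal T-\mathcal W\|_*.\tag{2}$$
The choice $\mathcal W=0$ is the estimator of [1] with its sparse component set to zero. Two questions arise.

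**Q1:** Which center should be used when $\mathbf L$ is ill-conditioned?

**Q2:** How much ill-conditioning can any efficient estimator tolerate?

## 4. Algorithm

For Q1, we center the penalty at a spectral estimate of the transformed signal.

**Algorithm 1.**

1. Rescale $\mathbf L$ so that $\|\mathbf L^{-1}\|=1$, and form $\mathcal Y=p^{-1}\sum_iy_i\mathcal X_i$.
2. Obtain $\hat{\mathcal W}$ by replacing each slice of $\mathbf L\mathcal Y$ with its best rank-$r$ approximation.
3. Solve (2) with $\mathcal W=\hat{\mathcal W}$ and $\lambda=17\nu\theta$, where $\theta=C_2\sqrt{N/(dd_3)}$ and $C_2$ is the constant in Lemma A3.

The estimator $\hat{\mathcal T}_0$ uses the same scaling and the same $\lambda$.

**Complexity Analysis.** The algorithm needs $d_3$ matrix SVDs and one convex minimization over a box, so it runs in polynomial time. Additive accuracy $\nu^2$ in (2) suffices, since this only adds $\nu^2$ to $U$ in Lemma A1.

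## 5. Statistical and Computational Performance

### 5.1. Upper Bounds on the Estimation Error

**Theorem 1** (Conditioning is statistically free). *For every invertible $\mathbf L$,*
$$\mathcal R(\hat{\mathcal T}_{\rm ls})\le C\nu^2\Big(\frac r{pd}+\gamma\Big).$$

**Theorem 2** (Efficient estimators). *If $N\ge dd_3\log^2(2d)$, then for every invertible $\mathbf L$,*
$$\mathcal R(\hat{\mathcal T}_0)\le C\nu^2\Big(\frac{\kappa^2r}{pd}+\gamma\Big),\tag{3}$$
$$\mathcal R(\hat{\mathcal T}_{\hat{\mathcal W}})\le C\nu^2\Big(\frac{\kappa r}{pd}+\frac\kappa p\sqrt{\frac{\gamma r}d}+\gamma\Big).\tag{4}$$

**Remark 1** (Orthogonal transforms). Note that $r/(pd)=rdd_3/N$. For $\kappa=1$ and $\sigma\asymp a$, (3) gives the rate of [1, Theorem 3] in expectation, without its logarithms. Removing $\log d_3$ is needed to match the next theorem.

### 5.2. A Lower Bound for Polynomial-Time Estimators

We now answer Q2.

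**Theorem 3** (Computational lower bound). *Assume Hypothesis 1. There is an absolute constant $C_1$ with the following property. Fix a power of two $d$, an integer $3\le r\le d$, and rationals $p\in(0,1]$ and $\gamma\in(0,1/2]$. Let $N=\lfloor pD\rfloor$ and*
$$\kappa_0=C_1\sqrt{\frac d{p\gamma r}}.$$
*No randomized polynomial-time estimator has $\mathcal R\le a^2/100$ for all large $d_3$ and all rational $\mathbf L$ with $\kappa\le\kappa_0$. This holds even if $\sigma=0$, the outlier positions are revealed, and the output may have any rank.*

**Corollary 1** (The threshold). *Fix a rational $p\in(0,1]$, and let $N=\lfloor pD\rfloor$ and $\sigma\le a$. There are $c_p,C_p>0$ such that the following holds whenever $d$ is a power of two, $r\ge3$, and $\gamma\in[r/d,c_p]$ is rational. Risk at most $a^2/100$ for all large $d_3$ is*

1. *attainable for all invertible transforms;*
2. *attainable in polynomial time for all transforms with $\kappa\le c_p\sqrt{d/(\gamma r)}$;*
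3. *under Hypothesis 1, not attainable in polynomial time over the transforms with $\kappa\le C_p\sqrt{d/(\gamma r)}$.*

**Proof.** For small $c_p$, the inequality $d\ge1/c_p$ implies the sample condition of Theorem 2. Also $r/d\le\sqrt{\gamma r/d}$. Apply Theorem 1, bound (4) and Theorem 3. □

**Remark 2** (Outliers cause the quadratic cost). Fix $p=1$, $r=3$ and a small $\gamma$, and let $d$ grow. Theorem 3 shows that no efficient estimator satisfies (3) with $o(\kappa^2)$ in place of $\kappa^2$. Without outliers, (4) gives risk $O(\nu^2d^{-1/2})$ on the same class of transforms.

Theorem 3 keeps $d$ fixed as $d_3$ grows, so it does not by itself exclude bounds with an extra factor $\log d_3$. The reduction also works when $d_3$ is polynomial in $d$. There we prove a low-degree bound for the problem it starts from.

**Theorem 4** (Polynomially related dimensions). *Fix $p,\gamma$ as in Theorem 3, and let $d\to\infty$ through powers of two, with $3\le r\le d$. For some $m=d^{\Theta(1)}$, the noisy planted distribution $\mathbb P$ and the random distribution $\mathbb Q$ on $m$ labeled constraints, defined in Appendix A.4, have these properties.*

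1. *Any estimator with $\mathcal R\le a^2/100$ for all $d_3\in[m,2m]$ and $\kappa\le\kappa_0$ yields, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ with both errors at most $1/4$.*
2. *If $f$ is a sum of functions that each depend on at most $m^{1/4}$ constraints, then $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\,(\mathbb E_{\mathbb Q}f^2)^{1/2}$.*

Theorem 4 is unconditional. It is evidence of hardness in this regime, and does not rule out all polynomial-time algorithms.

## 6. Connections and Differences with Previous Works

**(1) Completion with a known transform.** The observation model comes from [1] and its matrix predecessor [8]. The closest guarantee for general transforms is [5, Theorem 3.4], which concerns exact recovery under incoherence, without noise or outliers. Condition numbers also enter the sampling bounds of anisotropic compressed sensing [9]. The dependence on conditioning in [5,9] is a sufficient condition, whereas Corollary 1 locates a threshold from both sides.

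**(2) Hardness of tensor completion.** Barak and Moitra [10] and Foster and Risteski [11] derive sample complexity barriers from random 3-XOR, for tensors whose factors are unknown in all three modes. Here the third-mode basis is known, and there is no gap when it is orthogonal.

**(3) Conditioning in sparse regression.** The lower bounds of [12,13] concern algorithms with sparse output. Those of [14,15] allow dense output and give a quadratic gap in the sparsity. Theorem 3 allows arbitrary output and has the sharp joint dependence on dimension, rank and outlier fraction.

**(4) Borrowed ideas.** Turning a learner into a refutation algorithm follows Daniely, Linial and Shalev-Shwartz [16]. Lemma A4 uses a real, discrete form of the second-moment identity behind the separability of isotropic quantum states [17]. Lemma A5 uses unique-neighbor arguments familiar from expander codes [18]. Lemma A1 uses offset symmetrization [19], and Theorem 4 uses the samplewise degree calculation of [20].

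## 7. Conclusions

The rate of [1] extends to all invertible transforms if computation is unrestricted. Under Hypothesis 1 and in the regime of Corollary 1, efficient recovery extends to $\kappa\asymp\sqrt{d/(\gamma r)}$ and no further.

The lower bound concerns worst-case transforms and long tubes. It leaves open the shapes $d_3\le d$ and the ranks $r\le2$. We also do not determine the threshold when $p\to0$ or $\gamma\ll r/d$.

## Appendix A. Proof of Theoretical Results

### A.1. Additional Preliminaries

Below, $\epsilon_i$ are independent uniform signs and $g_i$ are independent standard Gaussians. Besides textbook inequalities, we use four published facts.

**(F1)** [21] If each $f_i$ is $M_i$-Lipschitz, then for arbitrary functions $v_i$ and $\varphi$,
$$\mathbb E\sup_x\Big\{\sum_i\epsilon_if_i(v_i(x))+\varphi(x)\Big\}\le\mathbb E\sup_x\Big\{\sum_i\epsilon_iM_iv_i(x)+\varphi(x)\Big\}.$$

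**(F2)** [22] Let $G$ be a $d\times d$ matrix with independent centered Gaussian entries. Let $\sigma_1^2$ be its largest row or column sum of variances, and $\sigma_*^2$ its largest variance. Then $\mathbb E\|G\|\le C(\sigma_1+\sigma_*\sqrt{\log2d})$.

**(F3)** [23,24] If $f(x,w)$ is a polynomial of degree at most two in $w\in\mathbb R^k$, the sets $\{x:f(x,w)>0\}$ have VC dimension at most $Ck$. Hence, for any probability measure and $\eta\in(0,1)$, at most $(C/\eta)^{Ck}$ of them have pairwise symmetric differences of measure at least $\eta$.

**(F4)** (Little Grothendieck theorem; see [25].) For every real matrix $F$ there is a diagonal $\Lambda\succeq F^\top F$ with $\operatorname{tr}\Lambda\le\frac\pi2\max_z\|Fz\|_2^2$, where $z$ ranges over sign vectors.

### A.2. The Proofs of Theorems 1 and 2

In this subsection, sums over $i$ run over the clean observations. Write
$$\Delta_i=\langle\Delta,\mathcal X_i\rangle,\qquad q(\Delta)=\sum_i\Delta_i^2,\qquad\mathcal G=\sum_ig_i\mathcal X_i.$$

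#### A.2.1. Main Arguments

**Proof of Theorem 1.** Apply Lemma A1 with $\psi=U=0$. Every slice of $\mathbf L\Delta$ has rank at most $2r$. So, given the design, the vector $(\Delta_i)_i$ lies in a cone $\mathcal K$ as in Lemma A2. The supremum in Lemma A1 is therefore at most
$$\tfrac14(41\nu)^2\sup_{v\in\mathcal K,\ \|v\|_2\le1}\langle g,v\rangle^2,$$
whose mean is at most $C\nu^2rdd_3$. Divide by $N/2$. □

**Proof of Theorem 2.** We have $\|\mathbf L^{-1}\|=1$ and $\|\mathbf L\|=\kappa$. Clip the singular values of each slice of $\mathbf L^{-\top}\mathcal G$ at $\theta$, and call the removed part $\mathcal G'$. Lemma A3 gives $\mathbb E\|\mathcal G'\|_F^2\le d_3\theta^2/d$. Moreover,
$$\langle\mathcal G,\Delta\rangle=\langle\mathbf L^{-\top}\mathcal G,\mathbf L\Delta\rangle\le\theta\|\mathbf L\Delta\|_*+\kappa\|\mathcal G'\|_F\|\Delta\|_F.\tag{A1}$$
Note that $\frac52\lambda\ge41\nu\theta$ and $D\theta^2/N=C_2^2d$.

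*Bound (3).* If $\operatorname{rank}A\le r$, Mirsky's inequality gives
$$\|A+B\|_*\ge\sum_j|\sigma_j(A)-\sigma_j(B)|\ge\|A\|_*+\|B\|_*-2\sqrt r\|B\|_F.$$
Thus Lemma A1 applies with $U=0$ and $\psi(\Delta)=\lambda(\|\mathbf L\Delta\|_*-2\kappa\sqrt{rd_3}\|\Delta\|_F)$. By (A1), its supremum is at most
$$\frac{D\kappa^2}{2N}\big(41\nu\|\mathcal G'\|_F+5\lambda\sqrt{rd_3}\big)^2.$$
The mean of this is at most $C\nu^2\kappa^2rdd_3$, which proves (3).

*Bound (4).* We may assume $\kappa\le d$, since the risk never exceeds $4a^2$. By the triangle inequality, Lemma A1 applies with
$$\psi(\Delta)=\lambda\|\mathbf L\Delta\|_*,\qquad U=2\lambda\|\mathbf L\mathcal T^*-\hat{\mathcal W}\|_*.$$
By (A1), the mean of its supremum is at most $C\nu^2\kappa^2d_3\le C\nu^2\kappa N/(pd)$.

It remains to bound $\mathbb EU$. Write $\mathcal Y=\mathcal T^*+\mathcal E+\mathcal B$, where $\mathcal E=p^{-1}\sum_i(y_i\mathcal X_i-\mathbb E[y_i\mathcal X_i])$. Outside $\Theta$, the tensor $\mathcal B$ equals $\mathcal T^*$ times $\frac{1-s/N}{1-s/D}-1\in[-\gamma,0]$. On $\Theta$, its entries have second moment at most $9\nu^2/p^2$. Hence
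$$\mathbb E\|\mathcal B\|_F^2\le10\nu^2\gamma N/p^2.$$
Symmetrization, the contraction principle and comparison with Gaussians give $\mathbb E\|(\mathbf L\mathcal E)^{(k)}\|\le C\nu p^{-1}\mathbb E\|(\mathbf L\mathcal G)^{(k)}\|$. By Lemma A3 this is at most $C\nu\kappa\theta/p$.

If $\operatorname{rank}A\le r$ and $W$ is a best rank-$r$ approximation of $A+E+B$, then $\|W-A\|_F^2\le2\langle E+B,W-A\rangle$. Since $W-A$ has rank at most $2r$,
$$\|W-A\|_*\le4r\|E\|+2\sqrt{2r}\|B\|_F.$$
Summing over slices,
$$\mathbb EU\le\frac{C\nu^2\kappa\theta}p\Big(rd_3\theta+\sqrt{rd_3\gamma N}\Big)\le\frac{C\nu^2\kappa N}p\Big(\frac rd+\sqrt{\frac{\gamma r}d}\Big).$$
This proves (4). □

#### A.2.2. Lemmas for Theorems 1 and 2

**Lemma A1.** *Let $\mathcal C\ni\mathcal T^*$ be a closed subset of $\{\|\mathcal T\|_\infty\le a\}$. Let $\hat{\mathcal T}$ minimize over $\mathcal C$ the residual sum of squares of all $N$ observations plus a penalty. Suppose that*
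$$\operatorname{pen}(\mathcal T^*+\Delta)-\operatorname{pen}(\mathcal T^*)\ge\psi(\Delta)-U,$$
*where $\psi$ is deterministic and continuous and $U$ is a random variable. Then*
$$\frac N{2D}\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_F^2\le5\mathbb EU+11\nu^2\gamma N+2\,\mathbb E\sup_{\Delta\in\mathcal C-\mathcal T^*}\Big\{41\nu\langle\mathcal G,\Delta\rangle-q(\Delta)-\frac N{2D}\|\Delta\|_F^2-\frac52\psi(\Delta)\Big\}.$$

**Proof.** Let $\bar q=\mathbb Eq$. Since $\|\Delta\|_\infty\le2a$,
$$\bar q(\Delta)\ge\frac N{2D}\|\Delta\|_F^2-2a^2\gamma N.\tag{A2}$$
Let $U_0$ be the sum of squared residuals of $\mathcal T^*$ on $\Theta$, so $\mathbb EU_0\le\nu^2\gamma N$. For $\hat\Delta=\hat{\mathcal T}-\mathcal T^*$, optimality gives
$$0\le2\sum_i\xi_i\hat\Delta_i-q(\hat\Delta)-\psi(\hat\Delta)+U+U_0.$$
Multiplying by five and adding $\bar q(\hat\Delta)$,
$$\bar q(\hat\Delta)\le5(U+U_0)+\sup_\Delta\Big\{3\bar q-5q+10\sum_i\xi_i\Delta_i-2\bar q-5\psi\Big\}.$$

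Put $f_i=4\Delta_i^2-10\xi_i\Delta_i$, and mark an independent clean sample by primes. By Jensen's inequality, and then by randomly exchanging paired observations, the mean of the supremum is at most
$$\mathbb E\sup_\Delta\Big\{\sum_i(f_i'-f_i)-q-q'-2\bar q-5\psi\Big\}\le2\,\mathbb E\sup_\Delta\Big\{\sum_i\epsilon_if_i-q-\bar q-\tfrac52\psi\Big\}.$$
By (F1), we may replace $f_i$ with $(16a+10|\xi_i|)\Delta_i$. Given the design, the supremum is then a convex function $\Phi$ of the coefficients of the $\Delta_i$. Convexity and Jensen's inequality give
$$\mathbb E\Phi(16a\epsilon+10\epsilon|\xi|)\le\tfrac12\mathbb E\Phi(32a\epsilon)+\tfrac12\mathbb E\Phi(20\sigma g)\le\mathbb E\Phi(41\nu g),$$
because $32\sqrt{\pi/2}<41$. Apply (A2) on both sides. □

**Lemma A2.** *Let $\mathcal K$ be any linear image of the set of tensors whose slices have rank at most $2r$. Then $\mathbb E\sup_{v\in\mathcal K,\|v\|_2\le1}\langle g,v\rangle^2\le Crdd_3$.*

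**Proof.** The cone $\mathcal K$ has a quadratic parametrization with $k=4rdd_3$ parameters. For unit vectors $v,v'$, the halfspaces with these normals differ on a set of Gaussian measure $\angle(v,v')/\pi\ge\|v-v'\|_2/\pi$. By (F3), the unit vectors of $\mathcal K$ have $\eta$-packing number at most $(C/\eta)^{Ck}$. Dudley's inequality bounds the mean of $\sup\langle g,v\rangle$ by $C\sqrt k$. Its variance is at most one, and $\mathcal K=-\mathcal K$. □

**Lemma A3.** *Suppose $\mu:=N/(dd_3)\ge\log^2(2d)$. For $\|c\|_2\le1$, let $G=\sum_kc_k\mathcal G^{(k)}$. With $\theta=C_2\sqrt\mu$ and $C_2$ a large absolute constant,*
$$\mathbb E\|G\|\le\theta,\qquad\mathbb E(\|G\|-\theta)_+^2\le\theta^2/d^2.$$

**Proof.** Put $t=2+2\log d$. Given the design, $G$ has independent Gaussian entries. Each clean position has sampling probability at most $2/D$. So each row or column sum of variances is a sum of independent $[0,1]$-valued variables, with total mean at most $2\mu$. A single variance is such a sum with mean at most $2\mu/d$.

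Any such sum $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, hence $\|X\|_{L^t}\le2\mathbb EX+Ct$. A maximum over at most $2d^2$ variables costs a factor at most $e$ in $L^t$. By (F2) and Gaussian concentration,
$$(\mathbb E\|G\|^t)^{1/t}\le C\Big(\sqrt{\mu+t}+\sqrt{t(\mu/d+t)}\Big)\le\theta/e.$$
Finally, $(x-\theta)_+^2\le\theta^2(x/\theta)^t$ for $x\ge0$, and $e^{-t}\le d^{-2}$. □

### A.3. The Proof of Theorem 3

The reduction attaches a random sign matrix, called a label, to each constraint. The labels form the clean slices, and the constraints are written into $\mathbf L$. A nearly satisfying assignment, stored in slices that the outliers erase, makes the tubal rank at most $r$. For a random instance, $\mathbf L$ is independent of the labels, so their unseen entries cannot be predicted.

#### A.3.1. Main Argument

Take $a=1$ by scaling. Let
$$\mathsf Z=\{Z\in\{\pm1\}^{d\times d}:\|Z\|^2\le C_0d\}.$$
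A uniform sign matrix has $\mathbb E\|Z\|^2\le Cd$, so we can fix an absolute integer $C_0$ with $|\mathsf Z|\ge0.99\cdot2^{d^2}$.

Let $H_\tau$, $\tau\in[d^2]$, be the outer products of pairs of rows of a Hadamard matrix. These rank-one sign matrices form an orthogonal basis. We call $\tau$ a *type*.

Lemma A4 supplies integers $K_0$ and $u$. With $K=d^2K_0$, they satisfy $K/u^2\le Cd/r$. For $x\in\{\pm1\}^{K}$ and $Z\in\mathsf Z$, define
$$\Pi(x)=\frac1u\sum_{\tau}\sum_{j\le K_0}x_{\tau j}H_\tau,\qquad P_Z=\{x:\operatorname{rank}(Z+\Pi(x))\le r-1\}.\tag{A3}$$
By that lemma, each $P_Z$ supports a pairwise uniform distribution $\mu_Z$. So does the Cartesian product $P=\prod_{Z\in\mathsf Z}P_Z$, to which we apply Hypothesis 1.

Set
$$\delta=\frac{p\gamma}2,\quad b_0=K+1,\quad b_1=3b_0d^2,\quad\ell=4b_0^2d^2,\quad Q=d^2\ell,\quad\omega=\frac{2b_0}\ell,\quad V=\frac K{u^2}+2,$$
$$\beta=\big\lceil2\sqrt{V/\delta}\big\rceil,\quad h_0=\lceil Qb_1^4/\delta\rceil,\quad\alpha=(4eh_0)^{-2}(2Q)^{-3},\quad\varepsilon=\frac\alpha{10h_0}.$$
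Consider an instance of $P$ with $m=hn$ constraints, where $h\ge h_0$. Put $J=\lfloor m/h_0\rfloor$, so that $n\le J$ and $m\le2h_0J$. Suppose an estimator contradicts the theorem. We use it in the following test.

**Step 1: labels.** For each constraint $k$, draw $Z_k\in\mathsf Z$ independently and uniformly. Keep only the block of the constraint indexed by $Z_k$. Denote its indices and signs by $i_{k\tau j}$ and $b_{k\tau j}$.

**Step 2: a matrix $F$ with $m$ rows.** Start from zero, with two kinds of columns.

- For each type $\tau$ there are $n$ *variable columns* $(\tau,i)$. For every $k,\tau,j$, add $b_{k\tau j}/u$ to row $k$ in column $(\tau,i_{k\tau j})$.
- For each type there are $\ell$ tables of $J$ columns, called *cells*. Each row chooses one uniform cell in each of the $Q$ tables and puts $\pm\omega$ there. All these choices and signs are independent and uniform.

There are at most $2QJ$ columns. Write $\tau(v)$ for the type of column $v$.

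**Step 3: the transform.** By semidefinite programming, find a rational diagonal $\Lambda\succeq F^\top F$ whose trace is within $m/10$ of the minimum. If $\operatorname{tr}\Lambda>2Vm$, accept and stop.

Otherwise, let $R_v$ be the least positive even integer with $R_v\ge\Lambda_{vv}/\beta^2$. Form $\tilde F$ by replacing each column $F_v$ with $R_v$ copies of $F_v/R_v$. The number of columns of $\tilde F$ is
$$m'\le2Vm/\beta^2+4QJ\le\delta m.$$
With $R=\operatorname{diag}(R_v)$, we have $\tilde F\tilde F^\top=FR^{-1}F^\top$ and $F^\top F\preceq\beta^2R$. Hence $\|\tilde F\|\le\beta$. Put $d_3=m+m'$ and
$$\mathbf L=\begin{pmatrix}I_m&\tilde F\\0&\beta I_{m'}\end{pmatrix},\qquad\mathbf L^{-1}=\begin{pmatrix}I_m&-\tilde F/\beta\\0&I_{m'}/\beta\end{pmatrix}.$$
Then $\|\mathbf L\|\le2\beta$ and $\|\mathbf L^{-1}\|\le2$. So $\kappa\le4\beta\le\kappa_0$ for a suitable absolute $C_1$.

**Step 4: completion.** Report the value zero once at every position of the last $m'$ slices. This uses $s=d^2m'\le\gamma N$ observations. Draw the remaining $N-s\le d^2m$ positions uniformly from the first $m$ slices, and report the corresponding entries of $Z_1,\dots,Z_m$. Run the estimator, and accept exactly when
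$$\sum_{k\le m}\|\hat{\mathcal T}^{(k)}-Z_k\|_F^2<d^2m/8.\tag{A4}$$

**Nearly satisfiable instances are accepted.** Suppose $\phi$ violates only a set $A_0$ of at most $\varepsilon m$ constraints. Put $x_k=(b_{k\tau j}\phi_{i_{k\tau j}})_{\tau,j}$ and $M_k=Z_k+\Pi(x_k)$. For $k\notin A_0$, the matrix $M_k$ has rank at most $r-1$. For every $k$, its coefficients in the basis $(H_\tau)$ are at most $b_0$ in absolute value.

Give variable column $(\tau,i)$ the value $z_{(\tau,i)}=\phi_i$. With probability $1-o(1)$, Lemma A5 provides a set $A\supseteq A_0$ and cell values $z_v\in[-1,1]$ that cancel all coefficients of $M_k$ for $k\in A$. Each row outside $A$ meets at most one cell with nonzero value. Therefore
$$Z_k+\sum_vF_{kv}z_vH_{\tau(v)}\tag{A5}$$
is zero for $k\in A$ and has rank at most $r$ for $k\notin A$.

Assume the test did not already accept in Step 3. Define $\mathcal T^*$ as follows. Its first $m$ slices are the labels. If $z_v\ne0$, the $R_v$ slices belonging to column $v$ all equal $z_vH_{\tau(v)}$. If $z_v=0$, half of them equal $H_{\tau(v)}$ and half equal $-H_{\tau(v)}$.

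The first $m$ slices of $\mathbf L\mathcal T^*$ are the matrices (A5), and the others have rank one. Let $\mathcal S^*$ equal $-\mathcal T^*$ on the last $m'$ slices and zero elsewhere. Its support is exactly those slices. The pair satisfies (1), and Step 4 samples from it as in Assumption 1.

Since $d_3\le5m/4$, the left side of (A4) has conditional mean at most $D/100\le d^2m/80$. By Markov's inequality, the test accepts with probability at least $0.9-o(1)$.

**Random instances are rejected.** Condition on the labels, indices and cells, and fix a sign vector $z$. The variables $(Fz)_k^2$ are independent and lie in $[0,b_1^2]$. Each has mean $K/u^2+Q\omega^2=V-1$. Hoeffding's inequality and a union bound give
$$\Pr\Big[\max_z\|Fz\|_2^2>Vm\Big]\le2^{2QJ}e^{-2m/b_1^4}\le(2/e)^{2m/b_1^4}=o(1).$$
By (F4), the test reaches Step 4 with probability $1-o(1)$.

The retained block of a random constraint has the same law for every label. So $\mathbf L$ and the sampled positions are independent of the labels. For large $m$, the expected number of unseen entries in the first $m$ slices is at least $0.36\,d^2m$. By bounded differences, at least $d^2m/3$ are unseen with probability $1-o(1)$.

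Suppose first that the labels were uniform over all sign matrices. Given the estimator's input and coins, each unseen entry would independently have squared error at least one with probability at least $1/2$. Hoeffding's inequality would bound the probability of (A4) by $e^{-d^2m/96}$. The actual law of the labels has density at most $0.99^{-m}$ relative to the uniform law. Since $d\ge4$, the probability of (A4) remains $o(1)$.

The test runs in polynomial time, which contradicts Hypothesis 1. □

#### A.3.2. Lemmas for Theorem 3

The first lemma lowers the rank of a label by adding a perturbation whose first two moments do not depend on the label. Its entrywise variance, of order $d/r$, is what makes the threshold sharp.

**Lemma A4.** *There are positive integers $K_0,u\le d^C$ with $d^2K_0/u^2\le Cd/r$ such that, for every $Z\in\mathsf Z$, the set $P_Z$ in (A3) supports a pairwise uniform distribution.*

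**Proof.** *A rational factorization.* Put $c=C_0d+1$ and $w=3C_0d^3$. Let $S$ be the entrywise rounding of $S_0=(C_0dI-Z^\top Z)^{1/2}$ to multiples of $1/w$. Then
$$\|SS^\top-S_0^2\|\le2\sqrt{C_0d}\,d/w+d^2/w^2\le1/d.$$
So $cI-Z^\top Z-SS^\top=I+S_0^2-SS^\top$ is symmetric and diagonally dominant, with positive diagonal and entries in $w^{-2}\mathbb Z$. It is therefore a sum of at most $2dw^2$ matrices $vv^\top$, where each $v$ has the form $\mathbf e_i/w$ or $(\mathbf e_i\pm\mathbf e_j)/w$.

Append these vectors as columns to $[Z^\top,S]$. This gives a $d\times d'$ matrix $B$ with entries in $w^{-1}\mathbb Z$ and $d'\le d^C$. With $A=[I_d,0]$,
$$AA^\top=I,\qquad BB^\top=cI,\qquad AB^\top=Z.$$

*A rank-two matrix with mean $I$.* Let $\zeta\in\mathbb C^{d'}$ have independent coordinates, each zero with probability $1/2$ and otherwise uniform on $\{\pm1\pm\mathrm i\}$. Put
$$W=\operatorname{Re}(\zeta\zeta^*)+\operatorname{Im}(\zeta\zeta^*).$$
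If $\zeta=f+\mathrm if'$ with $f,f'$ real, then $W=(f+f')f^\top+(f'-f)f'^\top$. So $\operatorname{rank}W\le2$.

The diagonal entries of $W$ are independent and uniform on $\{0,2\}$. For $i\ne j$, the pair $(W_{ij},W_{ji})$ is zero with probability $3/4$ and otherwise uniform on $\{\pm2\}^2$. In any remaining pair of distinct entries, some index occurs an odd number of times. Negating that coordinate of $\zeta$ shows that the two entries are uncorrelated. Thus $\mathbb EW=I$, and the entries of $W$ are uncorrelated with variance one.

*The perturbation.* Let $\bar W$ be the average of $t=\lfloor(r-1)/2\rfloor\ge r/4$ independent copies of $W$. Then $M=A\bar WB^\top$ has rank at most $r-1$ and mean $Z$. For any matrices $H,H'$,
$$\operatorname{Cov}(\langle M,H\rangle,\langle M,H'\rangle)=\tfrac1t\langle A^\top HB,A^\top H'B\rangle=\tfrac ct\langle H,H'\rangle.$$
Write $M-Z=\sum_\tau\eta_\tau H_\tau$. The $\eta_\tau$ are centered and uncorrelated, with variance $v_0=c/(td^2)$. They are multiples of $1/(twd^2)$ and are bounded by $d^C$, uniformly in $Z$.

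*Boolean encoding.* Choose a multiple $u$ of $2twd^2$, polynomial in $d$ and independent of $Z$, such that $|\eta_\tau|\le uv_0$ always. Put $K_0=u^2v_0$. Both $K_0$ and $u\eta_\tau$ are even integers, and $|u\eta_\tau|\le K_0$.

Given $\eta$, draw the blocks $(x_{\tau j})_{j\le K_0}$ independently, each uniform among sign vectors with sum $u\eta_\tau$. Then $Z+\Pi(x)=M$, so $x\in P_Z$. Every bit has mean zero, and bits in different blocks are uncorrelated. Two bits in the same block have correlation
$$\frac{\mathbb E(u\eta_\tau)^2-K_0}{K_0(K_0-1)}=0.$$
Hence $x$ is pairwise uniform. Finally, $d^2K_0/u^2=c/t\le Cd/r$. □

The second lemma repairs the violated constraints at a cost of one unit of rank.

**Lemma A5.** *With probability $1-O((\alpha J)^{-1/2})$ over the cells in Step 2, every $A_0\subseteq[m]$ with $|A_0|\le\varepsilon m$ has a superset $A$ with the following property. For any targets $|\eta_{k\tau}|\le b_0$ there are cell values $z_v\in[-1,1]$ such that*
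$$\sum_{\text{cells }v\text{ of type }\tau}F_{kv}z_v=\eta_{k\tau}\qquad(k\in A,\ \tau\in[d^2]),$$
*and every row outside $A$ has chosen at most one cell with $z_v\ne0$.*

**Proof.** *Expansion.* Define the *excess* of a set of $f$ rows as $Qf$ minus the number of distinct cells they choose. Expose their choices one at a time. Each repeats an earlier choice with conditional probability at most $f/J$. For $f\le\alpha J$ and $j=\lceil3f/2\rceil$, the probability that some set of $f$ rows has excess above $3f/2$ is at most
$$\binom mf\binom{Qf}j\Big(\frac fJ\Big)^j\le\Big(\frac{2eh_0J}f\Big)^f\Big(\frac{2Qf}J\Big)^{3f/2}=\Big(\frac12\sqrt{\frac f{\alpha J}}\Big)^f.$$
The sum over $f\ge1$ is $O((\alpha J)^{-1/2})$. Assume from now on that no such set exists.

*Closure.* If $A_0$ is empty, take $A=\emptyset$ and all cell values zero. Otherwise start from $A=A_0$, and repeatedly add any row that has at least two cells already chosen by rows of $A$. Each addition raises the excess by at least two.

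If $|A|$ reached $4|A_0|+1\le5\varepsilon m\le\alpha J$, its excess would be at least $6|A_0|+2>3|A|/2$, which is impossible. So the process stops with $|A|\le4|A_0|$. Give value zero to every cell not chosen by $A$. This proves the claim about rows outside $A$.

*Solving the equations.* In any nonempty $A'\subseteq A$, the number of choices that land in cells shared within $A'$ is at most twice the excess, hence at most $3|A'|$. So some row of $A'$ shares at most three cells with the others. Place that row last and repeat on the rest. This orders $A$ so that each row shares at most three cells with earlier rows.

Process the rows in this order. For each type, the cells already assigned contribute at most $3\omega$ in absolute value. The at least $\ell-3$ unassigned cells can contribute any number of absolute value at most $(\ell-3)\omega$, without affecting earlier rows. Since $(\ell-6)\omega\ge b_0$, every target can be met. □

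### A.4. Proof of Theorem 4

For fixed $p$ and $\gamma$, the quantities $K$, $b_1$, $h_0$, $1/\alpha$ and $1/\varepsilon$ are bounded by polynomials in $d$. Take $n=d^c$ for a sufficiently large absolute integer $c$, and $m=h_0n$. For large $d$ we have $m\le n^2$.

A labeled constraint is a triple $(Z,i,b)\in\mathsf Z\times[n]^K\times\{\pm1\}^K$. Under $\mathbb Q$, the $m$ triples are independent and uniform. Under $\mathbb P$, first draw $\phi\in\{\pm1\}^n$ uniformly. For each triple independently, draw $Z$ and $i$ uniformly, draw
$$x\sim(1-\varepsilon/2)\mu_Z+(\varepsilon/2)\,\mathrm{Unif}\{\pm1\}^K,$$
and set $b_j=x_j\phi_{i_j}$.

*Part 1.* Under $\mathbb P$, at most $\varepsilon m$ triples have $x\notin P_Z$, with probability $1-o(1)$. Apply Steps 2–4 and their analysis. These steps take time polynomial in $d$, apart from one call to the estimator. All their $o(1)$ terms tend to zero when $c$ is large.

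*Part 2.* Let $\Gamma_\phi$ be the likelihood ratio of one triple given $\phi$. For independent $\phi,\phi'$, put
$$\chi=\mathbb E_{\mathbb Q}[(\Gamma_\phi-1)(\Gamma_{\phi'}-1)],\qquad\rho=\langle\phi,\phi'\rangle/n.$$
Expand the full likelihood ratio $\mathbb E_\phi\prod_k\Gamma_\phi(Z_k,i_k,b_k)$ into orthogonal components indexed by sets of triples. Cauchy–Schwarz gives
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathbb E_{\mathbb Q}f^2\sum_{1\le t\le\sqrt n}\binom mt\mathbb E\chi^t.$$
The Fourier coefficients $\mathbb E[x^S\mid Z]$ have absolute value at most one and vanish for $|S|\in\{1,2\}$. Therefore
$$\chi=\sum_{|S|\ge3}\mathbb E_Z\big[\mathbb E[x^S\mid Z]^2\big]\rho^{|S|},\qquad|\chi|\le(K|\rho|)^3e^{K|\rho|}.$$
We have $\mathbb E\rho^{6t}\le(6t/n)^{3t}$ and $\mathbb Ee^{2tK|\rho|}\le2e^{2t^2K^2/n}$. For $t\le\sqrt n$ and $K^2\le\sqrt n$, another application of Cauchy–Schwarz yields
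$$\binom mt\mathbb E|\chi|^t\le\sqrt2\,\big(Ch_0K^3n^{-1/4}\big)^t.$$
The sum over $t\ge1$ is $o(1)$ when $c$ is large. □
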